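\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the $3/2$ bound on the integrality gap in the $3$-set cover problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the $3$-set cover problem, the vertices of a hypergraph of rank $3$ are to be covered by as few edges as possible. Berger and Holzman recently showed that the optimum is at most $3/2$ times the value of the fractional relaxation, and that this constant is sharp. We give a short proof of their theorem. The new ingredient is a lemma on factor-critical graphs, proved by deleting one edge at a time, from which the bound follows by counting. The argument relies only on textbook matching theory.
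\end{abstract}

\section{Introduction}
Throughout, a \emph{hypergraph} $H=(V,E)$ consists of a finite set $V\ne\emptyset$ of \emph{vertices} and a family $E$ of non-empty subsets of $V$, the \emph{edges}, whose union is $V$. Its \emph{rank} is the largest size of an edge. We write $\rho(H)$ for the least number of edges whose union is $V$. Computing $\rho(H)$ in rank $k$ is the \emph{$k$-set cover problem}.

A function $f:E\to\mathbb{R}_+$ is a \emph{fractional edge cover} if $\sum_{e\ni v}f(e)\ge1$ for all $v\in V$, and it is \emph{exact} if all these sums equal $1$. The least possible value of $|f|=\sum_{e\in E}f(e)$ is denoted by $\rho^*(H)$, and $\rho(H)/\rho^*(H)$ is the \emph{integrality gap} of $H$. The basic estimate for it goes back to Lov\'asz.

\begin{theorem}[{\cite{Lo75}}]
Every hypergraph $H$ of rank $k$ satisfies
\[ \frac{\rho(H)}{\rho^*(H)}\le 1+\frac12+\cdots+\frac1k. \]
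\end{theorem}

In rank $3$ this gives $\frac{11}{6}$. Fujito and Okumura~\cite{FO} lowered the constant to $\frac53$, and Berger and Holzman found its true value.

\begin{theorem}[{\cite{BH}}] \label{thm:main}
Every hypergraph $H$ of rank at most $3$ satisfies
\[ \frac{\rho(H)}{\rho^*(H)}\le\frac32. \]
\end{theorem}

In~\cite{BH} this theorem is used to settle the case $k=3$ of a problem of de~A.~Moreira and Kohayakawa~\cite{dK}, and to obtain a stable marriage theorem for triples. Several cases of equality are given there, including the following one.

\begin{example}[$K_4^{(3)}$]
Let $H$ consist of all four triples on four vertices. Then $\rho(H)=2$, while $\rho^*(H)=\frac43$ is attained by giving each triple weight $\frac13$.
\end{example}

The purpose of this note is to give a simpler proof of Theorem~\ref{thm:main}. The hard case is the one in which the pairs contained in edges of $H$ form a factor-critical graph. Berger and Holzman treat it in two stages. They first construct a special sequence of subgraphs in a minimal counterexample \cite[Lemma~3.2]{BH}. They then exclude such a sequence by an induction on edge-ordered graphs, which contracts induced odd cycles while tracking an auxiliary hypergraph and a sequence of Gallai-Edmonds decompositions \cite[Lemma~3.10]{BH}. We replace both stages, and the lemmas on contraction that support them, by one statement about graphs (Lemma~\ref{lem:key}) followed by one count. No contraction or ordering of edges is needed, nor a reduction to uniform hypergraphs.

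Several ideas come from earlier work. From~\cite{BH} we take the parameter $|f|_-$ and the reduction to the factor-critical case, which is Case~I in Subsection~\ref{sub:prop}. The final count is adapted from \cite[Claim~3.6]{BH}; in particular, the choice of the vertex $x$ and the double weight on a one-vertex set are due to Berger and Holzman. The use of the Gallai-Edmonds decomposition for packing edges and triangles goes back to Cornu\'ejols, Hartvigsen and Pulleyblank~\cite{CHP}. Our preparatory Lemma~\ref{lem:ear} rests on Lov\'asz's odd ears~\cite{Lo72}, and we claim no novelty for it. It is an ear-slicing argument of the kind that Seb\H{o}~\cite{Se} used to partition the vertices of a connected $3$-regular $3$-uniform hypergraph into at most one edge and pairs contained in edges. What is new here is Lemma~\ref{lem:key}.

Section~2 contains the graph theory, and Section~3 applies it to prove Theorem~\ref{thm:main}.

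\section{Preliminaries}
Graphs are finite and simple. For $X\subseteq V(G)$, the subgraphs induced on $X$ and on its complement are $G[X]$ and $G-X$, and we shorten $G-\{v\}$ to $G-v$. A matching is \emph{perfect} if it misses no vertex, and \emph{near-perfect} if it misses exactly one.

A set $X\subseteq V(G)$ is \emph{nice} in $G$ if $G-X$ has a perfect matching; this includes the case $X=V(G)$. A triangle is nice if its vertex set is. Note that if $K$ is nice in $G$ and $X$ is nice in $G[K]$, then $X$ is nice in $G$.

\subsection{Factor-critical graphs}
A graph $G$ is \emph{factor-critical} if $G-v$ has a perfect matching for each vertex $v$. Such a graph is connected and has an odd number of vertices.

Given a vertex $x$, we call an edge of $G$ \emph{$x$-free} if
\begin{itemize}
\item it belongs to some perfect matching of $G-x$, and
\item every triangle of $G$ that contains it is nice.
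\end{itemize}
Equivalently, the edge belongs to a perfect matching of $G-w$ whenever $w$ is $x$ or a common neighbor of its endpoints.

\begin{lemma} \label{lem:ear}
Let $G$ be a factor-critical graph with more than one vertex, and let $x\in V(G)$. Then $G$ has an $x$-free edge.
\end{lemma}

\begin{proof}
An \emph{ear} on a set $U\subseteq V(G)$ is a walk $v_0v_1\dots v_{2k+1}$ with $k\ge1$, where $v_0,v_{2k+1}\in U$ may coincide and $v_1,\dots,v_{2k}$ are distinct vertices outside $U$. Put $U^+=U\cup\{v_1,\dots,v_{2k}\}$. If $G[U]$ is factor-critical then so is $G[U^+]$, since for each $w\in U^+$ we get a perfect matching $M_w$ of $G[U^+]-w$ as follows.
\begin{itemize}
\item If $w\in U$, pair off $v_1,\dots,v_{2k}$ consecutively and add a perfect matching of $G[U]-w$.
\item If $w=v_j\notin U$ with $j$ odd, pair off $v_1,\dots,v_{j-1}$ and $v_{j+1},\dots,v_{2k+1}$ consecutively and add a perfect matching of $G[U]-v_{2k+1}$. If $j$ is even, do the same with the ear reversed.
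\end{itemize}

Now let $U$ be maximal among the nice proper subsets of $V(G)$ that contain $x$ and induce a factor-critical graph; $\{x\}$ is one such set. Choose an edge $v_0v_1$ with $v_0\in U$ and $v_1\notin U$, a perfect matching $M$ of $G-U$, and a perfect matching $N$ of $G-v_1$. Starting at $v_1$, follow edges of $M$ and $N$ alternately. Since $N$ misses $v_1$, this traces a path. The path cannot get stuck outside $U$, and it can enter $U$ only along an edge of $N$. Stopping when it does, we obtain an ear $v_0v_1\dots v_{2k+1}$ on $U$. The set $U^+$ is nice because $M$ pairs off $v_1,\dots,v_{2k}$. By maximality, $U^+=V(G)$.

We claim that $v_1v_2$ is $x$-free. It belongs to $M_w$ for all $w\in U$, including $w=x$, and for all $w=v_j$ with $j\ge3$ odd. So it suffices to show that $v_1$ has no neighbor $v_j$ with $j$ even and $4\le j\le 2k$. If it had one, then $v_0v_1v_jv_{j+1}\dots v_{2k+1}$ would be an ear on $U$ leaving out exactly $v_2,\dots,v_{j-1}$. These vertices can be paired off consecutively, so adding this ear to $U$ would contradict the maximality of $U$.
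\end{proof}

\subsection{The Gallai-Edmonds decomposition}
For a graph $G$, let $D$ be the set of vertices missed by at least one maximum matching, let $A$ be the set of vertices outside $D$ with a neighbor in $D$, and let $C$ be the set of remaining vertices. Let $D_1,\dots,D_r$ ($r\ge0$) be the vertex sets of the components of $G[D]$. By definition, every edge leaving a set $D_i$ ends in $A$. The structure theorem of Gallai and Edmonds (see \cite[Theorem~3.2.1]{LP}) gives the following.

\begin{theorem}[{\cite{Ed,Ga}}] \label{thm:GE}
Each $G[D_i]$ is factor-critical. Every maximum matching of $G$ consists of a perfect matching of $G[C]$, a near-perfect matching of each $G[D_i]$, and $|A|$ edges joining the vertices of $A$ to distinct sets $D_i$. In particular, it misses exactly $r-|A|$ vertices.
\end{theorem}

The next lemma is the heart of the proof.

\begin{lemma} \label{lem:key}
Let $G$ be a factor-critical graph, and let $x\in V(G)$. Then for some $m\ge0$ there are pairwise disjoint sets $B,K_0,K_1,\dots,K_m\subseteq V(G)$ such that:
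\begin{itemize}
\item[(a)] $|B|=m$ and $|K_0|=1$.
\item[(b)] Each $K_i$ is nice.
\item[(c)] For each $i$, every edge from $K_i$ to a vertex outside $K_i\cup B$ is $x$-free.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on the number of edges. If $x$ is the only vertex, take $B=\emptyset$ and $K_0=\{x\}$. Otherwise Lemma~\ref{lem:ear} provides an $x$-free edge $uv$. Let $G'$ be obtained from $G$ by deleting this edge and keeping its endpoints.

Suppose first that $G'$ is factor-critical. A triangle of $G$ that is not in $G'$ contains $uv$, and is therefore nice. Hence the $x$-free edges of $G'$ remain $x$-free in $G$. As $uv$ is also $x$-free, the sets given by induction for $G'$ and $x$ serve for $G$ as well.

Suppose now that $G'$ is not factor-critical, and let $D=D_1\cup\dots\cup D_r$, $A$, $C$ be its Gallai-Edmonds decomposition. Perfect matchings of $G-u$ and of $G-v$ are near-perfect matchings of $G'$, so
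\[ u,v\in D \qquad\text{and}\qquad r=|A|+1. \]
Each $D_i$ is nice: by Theorem~\ref{thm:GE}, a near-perfect matching of $G'$ that misses a vertex of $D_i$ contains a perfect matching of $G'-D_i$. Moreover $A\ne\emptyset$. Otherwise no edge of the connected graph $G$ would leave $D=D_1$, and $G'=G'[D_1]$ would be factor-critical.

We look for a set $D_i$ in which to continue the induction. For each $w\in A\cup\{x\}$ fix a perfect matching $M_w$ of $G-w$, choosing $M_x$ to contain $uv$. Call a vertex of $D$ \emph{loose} for $M_w$ if it is not covered by an edge of $M_w$ that lies in $G'[D]$. Each $D_i$ has odd size, so it contains an odd number of loose vertices. On the other hand, a loose vertex is one of $u,v,w$, or else it is matched to a vertex of $A\setminus\{w\}$.
\begin{itemize}
\item For $w\in A$, this allows at most $2+(|A|-1)=r$ loose vertices. So each $D_i$ contains exactly one, and since the bound is attained, both $u$ and $v$ are loose. As $A\neq\emptyset$, it follows that $u$ and $v$ lie in different sets $D_i$.
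\item For $w=x$, there are at most $3+|A|=r+2$ loose vertices, so at most one $D_i$ contains more than one. Again $u$ and $v$ are loose, because $uv\in M_x$.
\end{itemize}
After interchanging $u$ and $v$ if necessary, and renumbering, we may thus assume that $u\in D_1$, that $v\notin D_1$, and that $u$ is the only loose vertex of $D_1$ for every $M_w$. Then $G[D_1]=G'[D_1]$ is factor-critical, and
\begin{equation} \label{eq:swap}
M_w \text{ contains a perfect matching of } G[D_1]-u \quad\text{for all } w\in A\cup\{x\}.
\end{equation}

We claim that every $u$-free edge $e$ of $G[D_1]$ is $x$-free in $G$. Take a perfect matching of $G[D_1]-u$ that contains $e$, and substitute it for the one in~(\ref{eq:swap}). This shows that $e$ belongs to a perfect matching of $G-w$ for all $w\in A\cup\{x\}$. It remains to consider a triangle $e\cup\{w\}$ with $w\notin A$. Since $u,v\notin e$, this triangle lies in $G'$, so $w\in D_1$. The triangle is then nice in $G[D_1]$, and hence in $G$. This proves the claim.

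Finally, apply the induction hypothesis to $G[D_1]$ and $u$, obtaining sets $B',K_0,\dots,K_{m'}$. Put $B=B'\cup A$, and append the $|A|$ sets $D_2,\dots,D_r$ to the list $K_0,\dots,K_{m'}$. Then (a) holds, and (b) holds because all the $D_i$ are nice. An edge as in (c) either lies inside $D_1$, or leaves some $D_i$ without ending in $A$. In the first case it is $u$-free in $G[D_1]$, and in the second it is $uv$. Either way it is $x$-free in $G$.
\end{proof}

\subsection{Matchings in bipartite graphs}
We also need a standard consequence of Hall's theorem. As usual, $N(S)$ denotes the set of neighbors of a vertex set $S$.

\begin{lemma} \label{lem:hall}
Let $\Gamma$ be a bipartite graph with sides $X$ and $Y$ in which some matching covers $Y$, and let $X'\subseteq X$. Then there are a set $S\subseteq X'$ and a matching that covers $Y$ and misses at most $|S|-|N(S)|$ vertices of $X'$.
\end{lemma}

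\begin{proof}
The deficiency form of Hall's theorem~\cite{Ore}, applied to $\Gamma[X'\cup Y]$, gives a matching that misses exactly $\max_{S\subseteq X'}(|S|-|N(S)|)$ vertices of $X'$. Enlarge it along augmenting paths to a maximum matching of $\Gamma$. No vertex becomes uncovered in the process, and the resulting matching covers $Y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
A hypergraph is \emph{hereditary} if all non-empty subsets of its edges are edges. We call edges of size $3$ \emph{triples}, and edges of size $1$ or $2$ \emph{small}. Following~\cite{BH}, we put
\[ |f|_-=\sum_{e\text{ small}}f(e). \]
The statement that we prove by induction is the following.

\begin{proposition} \label{pro:part}
Let $H=(V,E)$ be a hereditary hypergraph of rank at most $3$, and let $f$ be an exact fractional edge cover in $H$. Then $V$ has a partition into edges of $H$ in which at most $|f|_-$ parts are singletons.
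\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main} from Proposition~\ref{pro:part}}
Adding all non-empty subsets of edges changes neither $\rho$ nor $\rho^*$, so we may assume that $H$ is hereditary. Let $f$ be a fractional edge cover with $|f|=\rho^*(H)$. If a vertex $v$ is covered with excess $\varepsilon>0$, move a total weight of $\varepsilon$ from edges $e\ni v$ to the corresponding sets $e\setminus\{v\}$, discarding any weight that lands on $\emptyset$. This does not increase $|f|$ or affect the other vertices. So we may also assume that $f$ is exact, and then
\[ |V|=\sum_{e\in E}|e|\,f(e)\le 3|f|-|f|_-. \]
The partition given by Proposition~\ref{pro:part} has at most $\frac12(|V|+|f|_-)$ parts. Therefore $\rho(H)\le\frac32|f|=\frac32\rho^*(H)$. \qed

\subsection{Proof of Proposition~\ref{pro:part}} \label{sub:prop}
We use induction on $|V|$. If $|V|=1$ then $|f|_-=1$ and there is nothing to prove, so let $|V|>1$. Call a set $K\subseteq V$ \emph{bad} if it has no partition into edges of sizes $2$ and $3$. Let $\delta_K(e)$ be $1$ if $|e\cap K|\in\{1,2\}$, and $0$ otherwise. The induction hypothesis is used only through the inequality
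\begin{equation} \label{eq:bad}
\sum_{e\in E}\delta_K(e)f(e)\ge1 \qquad\text{for every bad } K\subsetneq V.
\end{equation}
To see it, move the weight of each edge $e$ that meets $K$ to $e\cap K$. This gives an exact fractional edge cover $f_K$ in the hereditary hypergraph formed by the edges inside $K$. The sum in~(\ref{eq:bad}) equals $|f_K|_-$. If it were less than $1$, then by induction $K$ would have a partition into edges with no singletons.

We also record that, since $f$ is exact,
\begin{equation} \label{eq:exact}
\sum_{e\in E}|e\cap B|\,f(e)=|B| \qquad\text{for every } B\subseteq V.
\end{equation}

Let $G$ be the graph on $V$ formed by the edges of size $2$. As $H$ is hereditary, each of its triples is a triangle of $G$.

\vspace{5pt}

\noindent\underline{Case I}. $G$ is not factor-critical.

Let $D_1,\dots,D_r$, $A$, $C$ be the Gallai-Edmonds decomposition of $G$; each $D_i$ is a proper subset of $V$. Form a bipartite graph with sides $\{1,\dots,r\}$ and $A$, joining $i$ to $a$ when $a$ has a neighbor in $D_i$. By Theorem~\ref{thm:GE} it has a matching that covers $A$. Apply Lemma~\ref{lem:hall} with $X'=\{i: D_i\text{ is bad}\}$ to get a set $S\subseteq X'$ and a matching $M$.

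We partition $V$ as follows. For each $ia\in M$, take an edge $az$ of $G$ with $z\in D_i$ and a perfect matching of $G[D_i]-z$. Take a perfect matching of $G[C]$. Partition each remaining $D_i$ without singletons if it is not bad, and into a near-perfect matching and one singleton if it is bad. This uses at most $|S|-|N(S)|$ singletons.

An edge $e$ of $H$ that meets $D_i$, where $i\in S$, is contained in $D_i\cup N(S)$. Hence $\sum_{i\in S}\delta_{D_i}(e)$ is at most $|e\cap N(S)|$ if $e$ is a triple, and at most $1$ if $e$ is small. By (\ref{eq:bad}) and (\ref{eq:exact}),
\[ |S|\le\sum_{e\in E}\sum_{i\in S}\delta_{D_i}(e)f(e)\le|N(S)|+|f|_-, \]
so the partition is as required.

\vspace{5pt}

\noindent\underline{Case II}. $G$ is factor-critical.

We may assume that $V$ is bad. A near-perfect matching of $G$ gives a partition with one singleton, so it suffices to prove that $|f|_-\ge1$. Since $V$ is bad, every nice set is bad. In particular no triple of $H$ is nice.

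Let $s(v)$ be the total weight of the small edges containing $v$, and let $x$ be a vertex maximizing $s$. Apply Lemma~\ref{lem:key} to $G$ and $x$, obtaining $B$ and $K_0=\{z\},K_1,\dots,K_m$. The $K_i$ are nice, hence bad, and they are proper subsets of $V$. We bound
\[ c(e)=2\delta_{K_0}(e)+\delta_{K_1}(e)+\dots+\delta_{K_m}(e) \]
for each edge $e$ of $H$.
\begin{itemize}
\item A triple $e$ is not nice, so it contains no $x$-free edge. By Lemma~\ref{lem:key}(c), if $e$ meets $K_i$ then $e\subseteq K_i\cup B$. For $i=0$ this puts two vertices of $e$ in $B$. For $i\ge1$ it puts at least one there, unless $e\subseteq K_i$ and $c(e)=0$. Thus $c(e)\le|e\cap B|$.
\item A small edge $e$ meets at most two of the $K_i$. If $x\in e$, it meets at most one, by Lemma~\ref{lem:key}(c) and the fact that no $x$-free edge contains $x$. Thus $c(e)\le 2-|e\cap\{x\}|+|e\cap\{z\}|$.
\end{itemize}
Together with (\ref{eq:bad}), (\ref{eq:exact}) and the choice of $x$, these bounds give
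\[ m+2\le\sum_{e\in E}c(e)f(e)\le|B|+2|f|_--s(x)+s(z)\le m+2|f|_-. \]
Hence $|f|_-\ge1$. This proves Proposition~\ref{pro:part}, and with it Theorem~\ref{thm:main}. \qed

\end{document}
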